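# THE OPTIMAL RATE OF AVERAGED RESOLVENT ALGORITHMS FOR INCONSISTENT SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k\ge 2$ monotone generalized equilibrium problems that need not have a common solution, and algorithms that average their resolvents at a common point. Suppose that the regularized sum of the problems has a multiplier of norm at most $\sigma$, and that the forward operators are $\frac12$-inverse strongly monotone. We prove that the best dimension-free error after $N$ averaging steps has order $\sigma/\sqrt N$. The lower bound allows randomization, unlimited memory and arbitrary adaptive step sizes. It is attained by an anchored iteration, which converges strongly even when no multiplier exists. For the unregularized sum, assuming multipliers, we obtain strong convergence and the optimal residual order. In contrast, without forward operators, averaging achieves error $O(\sigma/N)$ if the problems are all affine or all convex minimization problems.

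**Keywords.** Generalized equilibrium problem; Averaged resolvents; Inconsistent system; Oracle complexity; Strong convergence.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C33, 90C60.

## 1. Introduction

Throughout, $\mathscr C$ is a nonempty closed convex set in a real Hilbert space $\mathscr H$. A *system* consists of bifunctions $\Upsilon_1,\dots,\Upsilon_k:\mathscr C\times\mathscr C\to\mathbb R$ satisfying conditions (C1)–(C4) of Section 2, and $\mu$-inverse strongly monotone mappings $A_1,\dots,A_k:\mathscr C\to\mathscr H$. Put

$$G_j(x,y)=\Upsilon_j(x,y)+\langle A_jx,y-x\rangle .$$

The $j$-th generalized equilibrium problem asks for $x\in\mathscr C$ with $G_j(x,y)\ge0$ for all $y\in\mathscr C$. Convex minimization and monotone variational inequalities are special cases [2, 3].

In 2018, Abkar, Shekarbaigi and Aghamohammadi [1] extended an algorithm of Zhang and Hao [4] from one problem to a system. Their device was the mean

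$$\omega_r(x)=\frac1k\sum_{j=1}^kT_{r,j}(x-rA_jx),\tag{1.1}$$

where $T_{r,j}$ is the resolvent of $\Upsilon_j$. Their iteration reads

$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_{r_n}(x_n)\big).\tag{1.2}$$

Here $f$ is a contraction and $W_n$ encodes fixed point constraints. Their convergence theorem assumes a common solution and step sizes bounded away from zero. Their numerical example, however, takes $\alpha_n=r_n=1/(n+1)$.

We take $W_n=I$ and ask what the mean (1.1) can achieve when no common solution is assumed. The natural substitute for a common solution is a solution of the *aggregate problem*

$$\text{find }x\in\mathscr C\text{ such that }\ \frac1k\sum_{j=1}^kG_j(x,y)\ge0,\quad\forall y\in\mathscr C.\tag{1.3}$$

We also consider its regularization at a point $x_0\in\mathscr C$, which always has exactly one solution:

$$\text{find }x^*\in\mathscr C\text{ such that }\ \frac1k\sum_{j=1}^kG_j(x^*,y)+\langle x^*-x_0,y-x^*\rangle\ge0,\quad\forall y\in\mathscr C.\tag{1.4}$$

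A fixed step size introduces a bias. On $\mathbb R$, take $A_j=0$, $\Upsilon_1(x,y)=(2x-1)(y-x)$ and $\Upsilon_2(x,y)=y-x$. The solution of (1.3) is $0$, but the fixed point of $\omega_r$ is $-r$. The same bias occurs in the federated method FedProx [10, 11], which is built on this mean.

The classical remedy is to let $r_n\to0$. Work of Lions [5], Passty [6], Lehdili and Lemaire [7] and Moudafi [8] gives weak convergence of ergodic means for schemes of this kind. Vanishing steps in viscosity iterations were recently studied in [9].

Another remedy is to evaluate the resolvents at different points. Ryu [12] and Malitsky and Tam [13] showed that a stationary splitting scheme using each resolvent once per iteration must carry at least $k-1$ vectors. Those results do not cover variable step sizes. The lower bounds of [14, 15, 16], for proximal, fixed point and finite-sum problems, correspond to errors of order $1/N$ when $k$ is fixed.

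This leaves a basic question about (1.1). Long steps reach far but are biased, while short steps are accurate but slow. Can some combination of them match the methods that treat each problem separately?

In this paper, we show that the answer is no in general, although it is yes for both affine and minimization problems. The table gives dimension-free errors $\|\hat x-x^*\|$ after $N$ rounds, when $A_j=0$ and (1.4) has a multiplier of norm at most $\sigma$.

| Problems | Information in one round | Error |
|---|---|---|
| monotone | one value of (1.1) | $\Theta(\sigma/\sqrt N)$ |
| affine monotone | one value of (1.1) | $O(\sigma/N)$ |
| convex minimization | one value of (1.1) | $O(\sigma/N)$ |
| monotone | $k$ resolvents at separate points | $O(\sigma/N)$ |

The main result is the lower bound in the first row (Theorem 3.1). It holds for all randomized algorithms, already for two variational inequalities whose operators differ by a constant vector. For deterministic algorithms and $k\ge4N$, it persists even if every individual resolvent value at the common point is revealed (Theorem 3.2). The second and third rows show that the usual affine or convex hard examples cannot prove it.

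The matching algorithm is (1.2) with $\beta_n=0$, constant $f$ and, up to an index shift, the sequences $\alpha_n,r_n$ of the example in [1] (Theorem 3.3). Taking $\alpha_n=r_n^2$ instead solves (1.3), when multipliers exist, with strong convergence and the optimal residual order (Theorem 3.4 and Corollary 4.1).

## 2. Preliminaries

A mapping $A$ is $\mu$-inverse strongly monotone, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$. Each bifunction $\Upsilon$ is assumed to satisfy, for all $x,y,z\in\mathscr C$:

- **(C1)** $\Upsilon(x,x)=0$;
- **(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;
- **(C3)** $\limsup_{t\downarrow0}\Upsilon(tz+(1-t)x,y)\le\Upsilon(x,y)$;
- **(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [2, 3] *For $x\in\mathscr H$ and $r>0$, exactly one point $z=T_rx\in\mathscr C$ satisfies $\Upsilon(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in\mathscr C$.*

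**Lemma 2.2.** [18] *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\gamma_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\gamma_n\le0$. Then $s_n\to0$.*

The bifunctions $G_j$ and their mean also satisfy (C1)–(C4), so (1.4) has a unique solution. Define

$$M_jx=\{a\in\mathscr H:\ G_j(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in\mathscr C\}\quad(x\in\mathscr C),$$

and $M_jx=\emptyset$ for $x\notin\mathscr C$. The operator $M_j$ is monotone by (C2), and $I+M_j$ is onto by Lemma 2.1. Hence $M_j$ is maximal monotone. If $A_j=0$, then $T_{r,j}=(I+rM_j)^{-1}$.

Bold letters denote elements of $\mathscr H^k$. We write

$$\bar a=\frac1k\sum_ja_j,\qquad\langle\mathbf a,\mathbf b\rangle=\frac1k\sum_j\langle a_j,b_j\rangle,\qquad\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle,$$

and identify $x\in\mathscr H$ with $(x,\dots,x)$. A *multiplier* for (1.4) is a tuple $\mathbf a$ with $a_j\in M_jx^*$ and $\bar a=x_0-x^*$. For (1.3), put

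$$Z=\{(x,\mathbf a):\ a_j\in M_jx\text{ for all }j,\ \bar a=0\}.$$

If $(x,\mathbf a)\in Z$, then $x$ solves (1.3). Common solutions correspond to $\mathbf a=0$. We call $x$ an *$(\varepsilon,K)$-solution* of (1.3) if there are $v_j\in\mathscr C$ and $b_j\in M_jv_j$ with

$$\|\mathbf v-x\|\le\varepsilon,\qquad\|\bar b\|\le\varepsilon,\qquad\|\mathbf b\|\le K.$$

Let $x\in\mathscr C$ and $r,\varepsilon\ge0$. We call $(x,r,\mathbf g)$ an *$\varepsilon$-step* if the points $u_j=x-rg_j$ lie in $\mathscr C$ and

$$\Upsilon_j(u_j,y)\ge\langle g_j-A_jx,y-u_j\rangle-\varepsilon,\quad\forall y\in\mathscr C,\ 1\le j\le k.$$

For $\varepsilon=0$ and $r>0$, this means $u_j=T_{r,j}(x-rA_jx)$, so that $\omega_r(x)=x-r\bar g$. For $\varepsilon=r=0$, it means $g_j\in M_jx$.

**Lemma 2.3.** *Let $(x,r,\mathbf g)$ be a $0$-step and $(x',r',\mathbf g')$ an $\varepsilon$-step. Then*

$$\|x-x'-r(\bar g-\bar g')\|^2\le\|x-x'\|^2+(r-r')^2\|\mathbf g'\|^2-\Big(1-\frac r{2\mu}\Big)\|r\mathbf g-r'\mathbf g'\|^2+2r\varepsilon.$$

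*Proof.* Put $w_j=rg_j-r'g_j'$, so that $u_j-u_j'=x-x'-w_j$. Test the two defining inequalities at $u_j'$ and $u_j$, add them, and use (C2). This gives

$$\langle g_j-g_j',x-x'-w_j\rangle\ge\langle A_jx-A_jx',x-x'-w_j\rangle-\varepsilon\ge-\frac{\|w_j\|^2}{4\mu}-\varepsilon .$$

Consequently,

$$\|x-x'-r(g_j-g_j')\|^2\le\|x-x'\|^2+\|r(g_j-g_j')-w_j\|^2-\Big(1-\frac r{2\mu}\Big)\|w_j\|^2+2r\varepsilon .$$

Since $r(g_j-g_j')-w_j=(r'-r)g_j'$, it remains to average over $j$ and use convexity of $\|\cdot\|^2$. □

**Definition 2.4.** An *averaging algorithm* makes $N$ queries $(x,r)$ with $r>0$ and then outputs $\hat x\in\mathscr H$. Writing $u_j=T_{r,j}(x-rA_jx)$, a query returns $\omega_r(x)$ and the numbers $\|u_j\|$ and $\langle u_j,x\rangle$ for all $j$. The queries and the output are arbitrary measurable functions of the earlier answers and a random seed.

A *broadcast algorithm* instead makes queries $(x,r_1,\dots,r_k)$ and receives all the vectors $T_{r_j,j}(x-r_jA_jx)$.

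In both cases the algorithm knows $\mathscr C$. Query points lie in $\mathscr C$, except that any $x\in\mathscr H$ is allowed when all $A_j=0$.

We now construct the hard systems. Fix $N,q\ge1$ and put

$$L=16N,\qquad\eta=\frac1{16N},\qquad\delta=\frac1{33N}.$$

Let $\mathscr H=(\mathbb R^q)^{2N+1}$, with elements $z=(z^0,z^1,\dots,z^{2N})$. Let

$$\mathscr C=\{z:\ \|z^i\|\le1\text{ for }1\le i\le2N\}.$$

Given unit vectors $e_1,\dots,e_{2N}\in\mathbb R^q$, define recursively

$$p_i(z)=\Big(1-2\|z^0\|-i\eta-\langle z^i,e_i\rangle-2\sum_{1\le l<i}p_l(z)\Big)_+ .\tag{2.1}$$

For $1\le m\le2N$ and $h\in\mathbb R^q$, set

$$V^{m,h}z=L\big(z^0-h,\,-p_1(z)e_1,\dots,-p_m(z)e_m,\,0,\dots,0\big),$$

$$\Upsilon^{m,h}(z,y)=\langle V^{m,h}z,y-z\rangle .$$

Hiding a chain of directions $e_i$ is a standard technique [14, 17]. The additional ingredient here is the block $z^0$. A short step reveals at most one new direction. A long step pushes $z^0$ away from the origin, which switches off the unexplored part of the chain.

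**Lemma 2.5.** *The mapping $V^{m,h}$ is monotone and Lipschitz. In particular, $\Upsilon^{m,h}$ satisfies (C1)–(C4).*

*Proof.* The Lipschitz property follows from (2.1). Let $\Delta$ denote the difference of values at two points, and let $P=\sum_{i\le m}\Delta p_i$. The inequality $(s_+-t_+)^2\le(s_+-t_+)(s-t)$ gives

$$(\Delta p_i)^2\le\Delta p_i\Big(-2\Delta\|z^0\|-\langle\Delta z^i,e_i\rangle-2\sum_{l<i}\Delta p_l\Big).$$

Summing over $i\le m$, we obtain

$$-\sum_{i\le m}\Delta p_i\langle\Delta z^i,e_i\rangle\ge P^2+2P\,\Delta\|z^0\|\ge-(\Delta\|z^0\|)^2\ge-\|\Delta z^0\|^2 .$$

This is the required monotonicity. □

Let $T_r^{m,h}$ be the resolvent of $\Upsilon^{m,h}$, let $\Pi$ be the projection onto the unit ball of $\mathbb R^q$, and put $s=rL$. Then $z=T_r^{m,h}x$ is the unique solution of

$$z^0=\frac{x^0+sh}{1+s},\qquad z^i=\Pi\big(x^i+sp_i(z)e_i\big)\ \ (1\le i\le m),\qquad z^i=\Pi x^i\ \ (i>m).\tag{2.2}$$

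We say that $x$ is *uninformed from $n$ on* if $|\langle x^i,e_i\rangle|\le\delta\|x^i\|$ for $n\le i\le2N$.

**Lemma 2.6.** *Let $1\le n\le m\le2N$. Suppose that $x$ is uninformed from $n$ on and that*

$$\operatorname{dist}(h,\mathbb Rx^0)\ge1.\tag{2.3}$$

*Then $T_r^{m,h}x=T_r^{n,h}x$ for every $r>0$.*

*Proof.* Put $z=T_r^{n,h}x$ and $p_i=p_i(z)$. By uniqueness in (2.2), it suffices to prove that $p_i=0$ for $i>n$.

By (2.2), there are $t_i\in(0,1]$ with $z^n=t_n(x^n+sp_ne_n)$ and $z^i=t_ix^i$ for $i>n$. For $i\ge n$, the component of $z^i$ orthogonal to $e_i$ has norm at least $t_i\|x^i\|\sqrt{1-\delta^2}$ and at most $1$. Therefore

$$t_i|\langle x^i,e_i\rangle|\le\frac{\delta}{\sqrt{1-\delta^2}}\le\frac\eta2\qquad(i\ge n).\tag{2.4}$$

Set $\theta=1-2\|z^0\|-n\eta-2\sum_{l\le n}p_l$. We claim that $\theta\le\eta/2$.

If $s\ge1$, then (2.3) gives $\|z^0\|\ge s/(1+s)\ge1/2$, so $\theta\le0$. If $s\le1$, then (2.1) and (2.4) give

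$$p_n\ge\theta+2p_n-\langle z^n,e_n\rangle\ge\theta+p_n-\eta/2 .$$

This proves the claim. For $i>n$, the expression inside the parentheses in (2.1) is now at most $\theta-\eta+\eta/2\le0$. □

**Lemma 2.7.** *Let $A_j=0$, $\Upsilon_j=\Upsilon^{m_j,h_j}$ and $x_0=0$. Assume that $\sum_jh_j=0$, that $\frac1k\sum_j\|h_j\|^2\le4$, and that $m_j=2N$ for at least half of the indices. Then $\|x^*\|^2\le2N$, and (1.4) has a multiplier with $\|\mathbf a\|\le33N$. Every $\hat x$ that is uninformed from $N+1$ on satisfies*

$$\|\hat x-x^*\|\ge0.33\sqrt N .$$

*Proof.* Put $L_i=\frac Lk\#\{j:m_j\ge i\}\ge8N$ and define

$$\pi_i=\frac{1-i\eta-2\sum_{l<i}\pi_l}{1+L_i}\qquad(1\le i\le2N).$$

By induction, the numerator lies in $[3/8,1]$ and $0<\pi_i\le1/(8N)$. Hence $1/3\le L_i\pi_i\le1$.

The point $z=(0,L_1\pi_1e_1,\dots,L_{2N}\pi_{2N}e_{2N})$ lies in $\mathscr C$, and (2.1) gives $p_i(z)=\pi_i$. The vectors $a_j=V^{m_j,h_j}z\in M_jz$ have mean $-z$. Thus $z=x^*$, and $\mathbf a$ is a multiplier with

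$$\|\mathbf a\|^2\le L^2\Big(4+\frac{2N}{(8N)^2}\Big)=1024N^2+8N\le(33N)^2 .$$

For $i>N$, the distance from $L_i\pi_ie_i$ to $\mathbb R\hat x^i$ is at least $\frac13\sqrt{1-\delta^2}>0.33$. Summing squares over these $N$ blocks completes the proof. □

## 3. Main Results

**Theorem 3.1.** *Let $k\ge2$, $N\ge1$ and $\sigma>0$. There is a closed convex set $\mathscr C\ni0$ in a Euclidean space of dimension $10^5N^4(2N+1)$ with the following property. For every averaging algorithm with $N$ queries, there is a system*

$$A_j=0,\qquad\Upsilon_j(x,y)=\langle Vx-w_j,y-x\rangle\qquad(1\le j\le k),$$

*with $V$ monotone and Lipschitz and $w_j\in\mathscr H$, such that (1.4) with $x_0=0$ has a multiplier of norm at most $\sigma$ and*

$$\mathbb P\Big(\|\hat x-x^*\|\ge\frac{\sigma}{100\sqrt N}\Big)\ge\frac9{10}.$$

*Proof.* Replacing $\mathscr C$ by $t\mathscr C$ and $\Upsilon_j(x,y)$ by $t^2\Upsilon_j(x/t,y/t)$ conjugates the resolvents by a dilation. It multiplies the solution and the multipliers by $t$. We may therefore assume that $\sigma=33N$.

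Use the construction of Section 2 with $q=10^5N^4$. Choose reals $c_j$ with

$$|c_j|\ge1,\qquad\sum_jc_j=0,\qquad\sum_jc_j^2\le2k.$$

Pairs $(1,-1)$, together with one triple $(1,1,-2)$ if $k$ is odd, will do. Let $e_0,e_1,\dots,e_{2N}$ be independent and uniform on the unit sphere of $\mathbb R^q$. Put $h_j=\sqrt2c_je_0$ and $\Upsilon_j=\Upsilon^{2N,h_j}$. This system has the stated form and satisfies the hypotheses of Lemma 2.7.

Fix the seed of the algorithm. Consider an *auxiliary run* in which the $n$-th query $(x_n,r_n)$ is answered using $u_j=T_{r_n}^{n,h_j}x_n$. Denote its output by $x_{N+1}$.

We first show that the $n$-th auxiliary answer is a function of

$$x_n,\quad r_n,\quad e_1,\dots,e_n,\quad\langle x_n^0,e_0\rangle.\tag{3.1}$$

By (2.2), $u_j^0=(x_n^0+sh_j)/(1+s)$ with $s=r_nL$. The mean of these blocks is $x_n^0/(1+s)$. The numbers $\|u_j^0\|$ and $\langle u_j^0,x_n^0\rangle$ involve $e_0$ only through $\langle x_n^0,e_0\rangle$. The equations for the other blocks involve $u_j^0$ only through its norm. This proves the assertion.

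In particular, $x_n$ is independent of $e_i$ whenever $1\le n\le i$. Since $\mathbb E\langle v,e_i\rangle^2=\|v\|^2/q$ for fixed $v$, Markov's inequality gives

$$\mathbb P\big(|\langle x_n^i,e_i\rangle|>\delta\|x_n^i\|\big)\le\frac1{q\delta^2}.$$

There are at most $4N^2$ pairs $(n,i)$. So, outside an event of probability at most $4N^2/(q\delta^2)<0.05$, each $x_n$ with $n\le N+1$ is uninformed from $n$ on.

Next, we verify (2.3). Condition on $e_1,\dots,e_{2N}$. Apply Gram–Schmidt to $x_1^0,\dots,x_N^0$, inserting a new unit vector by a fixed measurable rule whenever a dependence occurs. This gives orthonormal vectors $v_1,\dots,v_N$. Put $\xi_n=\langle v_n,e_0\rangle$.

By (3.1), $v_n$ is a function of $\xi_1,\dots,\xi_{n-1}$. By induction, conditionally on these numbers, the component of $e_0$ in $\{v_1,\dots,v_{n-1}\}^\perp$ has a rotation-invariant law on that subspace. Hence $\mathbb E\xi_n^2\le1/(q-N)$, and

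$$\mathbb P\Big(\sum_{n\le N}\xi_n^2>\frac12\Big)\le\frac{2N}{q-N}<0.05 .$$

Outside this event, $\operatorname{dist}(e_0,\mathbb Rx_n^0)^2\ge1/2$ for every $n\le N$. Thus (2.3) holds for every query and every $h_j$.

With probability at least $9/10$, neither exceptional event occurs. Lemma 2.6 then shows that each auxiliary answer equals the true answer to the same query. By induction the two runs coincide, and Lemma 2.7 yields

$$\|\hat x-x^*\|\ge0.33\sqrt N=\frac\sigma{100\sqrt N}.$$

This probability bound holds for every seed. By Fubini's theorem, for some fixed $e_0,\dots,e_{2N}$ it holds over the random seed. □

For large systems, the obstruction does not depend on concealing the individual values.

**Theorem 3.2.** *Let $N\ge1$, $k\ge4N$ and $\sigma>0$. There is a closed convex set $\mathscr C\ni0$ in dimension $k(2N+1)$ with the following property. For every deterministic broadcast algorithm with $N$ queries, there is a system with $A_j=0$ such that (1.4) with $x_0=0$ has a multiplier of norm at most $\sigma$ and*

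$$\|\hat x-x^*\|\ge\frac\sigma{100\sqrt N}.$$

*Proof.* Again assume that $\sigma=33N$. Take $q=k\ge N+2$. With $f_1,\dots,f_k$ the standard basis of $\mathbb R^k$, put

$$h_j=\sqrt{\frac{2k}{k-1}}\Big(f_j-\frac1k\sum_lf_l\Big).$$

Then $\sum_jh_j=0$ and $\|h_j\|^2=2$. Moreover, $\sum_j\langle h_j,y\rangle^2\le2k/(k-1)<3$ for every unit vector $y$. Hence, for any query point, (2.3) fails for at most two of the $h_j$.

We choose the vectors $e_i$ and the integers $m_j$ during the run. On receiving the $n$-th query, at the point $x_n$, we proceed as follows.

1. Choose a unit vector $e_n$ orthogonal to $x_1^n,\dots,x_n^n$.
2. Set $m_j=n$ for each unassigned $j$ for which (2.3) fails at $x_n$.
3. Answer with the resolvent of $\Upsilon^{m_j,h_j}$ if $m_j$ is assigned, and with that of $\Upsilon^{n,h_j}$ otherwise.

These answers involve only $e_1,\dots,e_n$. After the output $\hat x$, choose each $e_i$ with $i>N$ orthogonal to $x_1^i,\dots,x_N^i,\hat x^i$. Set $m_j=2N$ for the remaining indices, of which there are at least $k-2N\ge k/2$.

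Each $x_n$ is uninformed from $n$ on. By Lemma 2.6, all answers agree with the system $\Upsilon_j=\Upsilon^{m_j,h_j}$. Lemma 2.7 now applies to $\hat x$. □

We turn to upper bounds. The order $n^{-1/2}$ in the next theorem is familiar from stochastic proximal methods for minimization [19]. The treatment of missing multipliers uses the idea behind the sum rule of Hiriart-Urruty and Phelps [20].

**Theorem 3.3.** *For any system and any $x_0\in\mathscr C$, choose an integer $m\ge1/(2\mu)$ and define*

$$x_m=x_0,\qquad x_{n+1}=\frac1{n+1}x_0+\frac n{n+1}\,\omega_{1/n}(x_n)\quad(n\ge m).$$

*Then $x_n$ converges strongly to the solution $x^*$ of (1.4). If a multiplier $\mathbf a$ exists, then*

$$\|x_n-x^*\|\le\frac{\sqrt{n+m^2-m}}n\,\|\mathbf a\| .$$

*In particular, if $\mu\ge1/2$ and $m=1$, the error after $N$ queries is at most $\|\mathbf a\|/\sqrt{N+1}$.*

*Proof.* We first show that, for every $\varepsilon>0$, there is $\mathbf a$ such that

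$$(x^*,0,\mathbf a)\text{ is an }\varepsilon\text{-step and }\|\bar a-(x_0-x^*)\|\le\varepsilon.\tag{3.2}$$

Let $\varphi_j(w)=G_j(x^*,x^*+w)$ for $w\in\mathscr C-x^*$, and $\varphi_j=+\infty$ elsewhere. These functions are convex and lower semicontinuous and vanish at $0$. Their conjugates are therefore nonnegative. By (1.4), $(\sum_j\varphi_j)^*$ vanishes at $k(x_0-x^*)$.

The conjugate of the sum is the lower semicontinuous hull of the infimal convolution of the $\varphi_j^*$. Hence there are $a_j$ with $\|\bar a-(x_0-x^*)\|\le\varepsilon$ and $\sum_j\varphi_j^*(a_j)\le\varepsilon$. Each $\varphi_j^*(a_j)$ is then at most $\varepsilon$, which proves (3.2).

Let $(x_n,1/n,\mathbf g_n)$ be the $0$-step at $x_n$. We have

$$(n+1)(x_{n+1}-x^*)=n\Big[x_n-x^*-\frac1n(\bar g_n-\bar a)\Big]+(x_0-x^*-\bar a).$$

Put $t_n=n\|x_n-x^*\|$. Since $1/n\le2\mu$, Lemma 2.3 gives

$$t_{n+1}\le\sqrt{t_n^2+\|\mathbf a\|^2+2n\varepsilon}+\varepsilon .$$

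By induction,

$$t_n\le\sqrt{t_m^2+(n-m)\|\mathbf a\|^2+n^2\varepsilon}+n\varepsilon .$$

Thus $\limsup\|x_n-x^*\|\le\sqrt\varepsilon+\varepsilon$, and strong convergence follows. A multiplier satisfies (3.2) with $\varepsilon=0$. In that case $t_m=m\|\bar a\|\le m\|\mathbf a\|$, which gives the estimate. □

Multiplying all the data by a positive constant does not change (1.3). The assumption $\mu\ge1$ below is therefore only a normalization.

**Theorem 3.4.** *Assume that $\mu\ge1$ and $Z\ne\emptyset$. Then $Z$ is closed and convex. Given $x_0\in\mathscr C$, let $(x^\dagger,\mathbf a)$ minimize $\|x-x_0\|^2+\|\mathbf a\|^2$ over $Z$, and let $D^2$ be the minimum. Define*

$$\begin{cases}x_1=x_0,\qquad\alpha_n=\dfrac4{n+4},\qquad r_n=\sqrt{\alpha_n},\\[4pt] u_{n,j}=T_{r_n,j}(x_n-r_nA_jx_n),\qquad g_{n,j}=(x_n-u_{n,j})/r_n,\\[2pt] x_{n+1}=\alpha_nx_0+(1-\alpha_n)\,\omega_{r_n}(x_n).\end{cases}$$

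*Then $x_n\to x^\dagger$ and $\mathbf g_n\to\mathbf a$ strongly. Moreover, every $x_n$ is a $(24D/\sqrt n,\,12D)$-solution of (1.3).*

*Proof.* By maximal monotonicity, $(x,\mathbf c)\in Z$ if and only if $\bar c=0$ and

$$\langle\mathbf b,\mathbf y-x\rangle-\langle\mathbf c,\mathbf y\rangle\ge0\quad\text{whenever }b_j\in M_jy_j\text{ for all }j.\tag{3.3}$$

These conditions are affine in $(x,\mathbf c)$, so $Z$ is closed and convex.

We first bound the iterates. Write $\omega_n=\omega_{r_n}(x_n)$. Lemma 2.3, applied with $(x^\dagger,0,\mathbf a)$, gives

$$\|\omega_n-x^\dagger\|^2\le\|x_n-x^\dagger\|^2+\alpha_n\|\mathbf a\|^2-\alpha_n\Big(1-\frac{r_n}2\Big)\|\mathbf g_n\|^2.\tag{3.4}$$

By convexity, $\|x_{n+1}-x^\dagger\|^2\le(1-\alpha_n)\|x_n-x^\dagger\|^2+\alpha_nD^2$. Hence $\|x_n-x^\dagger\|\le D$, and (3.4) yields $\|\omega_n-x_0\|\le3D$. We will also use

$$\|x_n-x^\dagger\|^2-\|\omega_n-x^\dagger\|^2\le2\|x_n-x^\dagger\|\,\|x_n-\omega_n\|.\tag{3.5}$$

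Next, by an induction in the spirit of [21], we show that

$$\|x_{n+1}-x_n\|\le3\alpha_nD.\tag{3.6}$$

For $n=1$, the left side is at most $3D/5$. Suppose that (3.6) holds at $n$. Using $\|x_{n+1}-\omega_n\|\le3\alpha_nD$, and then (3.4) and (3.5), we obtain

$$r_n\|\bar g_n\|=\|x_n-\omega_n\|\le6\alpha_nD,\qquad\|\mathbf g_n\|^2\le26D^2.\tag{3.7}$$

Note that $0\le r_n-r_{n+1}\le\alpha_nr_n/8$. Lemma 2.3, applied to steps $n+1$ and $n$, gives

$$\|\omega_{n+1}-\omega_n-(r_n-r_{n+1})\bar g_n\|^2\le9\alpha_n^2D^2+\tfrac{26}{64}\alpha_n^3D^2 .$$

Therefore

$$\|\omega_{n+1}-\omega_n\|\le\alpha_nD\big(3+\tfrac{26}{384}\alpha_n+\tfrac34\alpha_n\big)\le\alpha_n(3+\alpha_n)D .$$

Now $x_{n+2}-x_{n+1}=(1-\alpha_{n+1})(\omega_{n+1}-\omega_n)+(\alpha_n-\alpha_{n+1})(\omega_n-x_0)$. With $l=n+4$, it follows that

$$\|x_{n+2}-x_{n+1}\|\le\frac{4D}{l+1}\Big(\frac{(l-3)(3l+4)}{l^2}+\frac3l\Big)=\alpha_{n+1}D\Big(3-\frac2l-\frac{12}{l^2}\Big).$$

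This proves (3.6) and (3.7) for all $n$.

Put $b_{n,j}=g_{n,j}+A_ju_{n,j}-A_jx_n\in M_ju_{n,j}$. Each $A_j$ is $1$-Lipschitz, so (3.7) gives

$$\|\mathbf b_n-\mathbf g_n\|\le\|\mathbf u_n-x_n\|\le6r_nD,\qquad\|\bar b_n\|\le12r_nD,\qquad\|\mathbf b_n\|\le12D .$$

Since $r_n\le2/\sqrt n$, the residual estimate follows.

Finally, we prove strong convergence. Observe that

$$\langle\mathbf b_n,\mathbf u_n\rangle=\langle\bar b_n,x_n\rangle+\langle\mathbf b_n,\mathbf u_n-x_n\rangle\to0.$$

For $\mathbf b,\mathbf y$ as in (3.3), we can thus pass to weak limits in $\langle\mathbf b-\mathbf b_n,\mathbf y-\mathbf u_n\rangle\ge0$. Together with $\bar g_n\to0$, this shows that every weak cluster point of the bounded sequence $(x_n,\mathbf g_n)$ lies in $Z$. Since $(x^\dagger,\mathbf a)$ is the projection of $(x_0,0)$ onto $Z$, the numbers

$$\gamma_n=\langle x_0-x^\dagger,x_n-x^\dagger\rangle-\langle\mathbf a,\mathbf g_n-\mathbf a\rangle$$

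satisfy $\limsup\gamma_n\le0$. Rewrite (3.4) as

$$\|\omega_n-x^\dagger\|^2\le\|x_n-x^\dagger\|^2-\alpha_n\big(\|\mathbf g_n-\mathbf a\|^2+2\langle\mathbf a,\mathbf g_n-\mathbf a\rangle\big)+o(\alpha_n).\tag{3.8}$$

Using (3.6) and (3.8), we find

$$\begin{aligned}\|x_{n+1}-x^\dagger\|^2&\le(1-\alpha_n)\|\omega_n-x^\dagger\|^2+2\alpha_n\langle x_0-x^\dagger,x_{n+1}-x^\dagger\rangle\\&\le(1-\alpha_n)\|x_n-x^\dagger\|^2+\alpha_n(2\gamma_n+o(1)).\end{aligned}$$

Lemma 2.2 gives $x_n\to x^\dagger$. Then (3.5), (3.7) and (3.8) imply

$$\|\mathbf g_n-\mathbf a\|^2\le12D\|x_n-x^\dagger\|+2\gamma_n+o(1),$$

so $\mathbf g_n\to\mathbf a$. □

## 4. Applications and Examples

We first show that the residual order in Theorem 3.4 cannot be improved.

**Corollary 4.1.** *Let $k\ge2$, $N\ge1$, $K\ge1$ and $D>0$. There is a closed convex set $\mathscr C\ni0$ in a Euclidean space with the following property. For every averaging algorithm with $N$ queries, there is a system with $A_j=0$ and $\operatorname{dist}((0,0),Z)\le D$ for which, with probability at least $9/10$, the output is not a*

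$$\Big(\frac{10^{-5}D}{K\sqrt N},\ KD\Big)\text{-solution of (1.3).}$$

*Proof.* By dilation, assume that $D=34\sqrt N$. Put $\nu=N^{-1/2}$. For each system in the proof of Theorem 3.1, consider the new bifunctions $\nu[\Upsilon_j(x,y)+\langle x,y-x\rangle]$. Their operators are $\nu(I+M_j)$, and their resolvents with step $r$ are

$$x\mapsto T_{r\nu/(1+r\nu),\,j}\Big(\frac x{1+r\nu}\Big).$$

A query to the new system can thus be simulated by one query to the old one. Hence, for one of these systems, $E=\|\hat x-x^*\|\ge0.33\sqrt N$ with probability at least $9/10$.

Take $\mathbf a$ from Lemma 2.7 and put $\mathbf c=\nu(\mathbf a+x^*)=\nu(\mathbf a-\bar a)$. The pair $(x^*,\mathbf c)$ belongs to the new set $Z$, and $\|x^*\|^2+\|\mathbf c\|^2\le1091N\le D^2$.

Suppose that $E\ge0.33\sqrt N$ and that $\mathbf v,\mathbf b$ show $\hat x$ to be an $(\varepsilon,KD)$-solution, where $\varepsilon=34\cdot10^{-5}/K$. Then $\varepsilon\le E/2$ and $D\le104E$. Strong monotonicity gives

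$$\frac{\nu E^2}4\le\nu\|\mathbf v-x^*\|^2\le\langle\bar b,\hat x-x^*\rangle+\langle\mathbf b-\mathbf c,\mathbf v-\hat x\rangle\le\varepsilon E+2KD\varepsilon\le209K\varepsilon E .$$

This is impossible, because $\nu E/4>0.08>209K\varepsilon$. □

We next justify the last three rows of the table. Part (i) below is known in substance: it is a variable-step form of Spingarn's method [22], and this order is obtained in [23]. Part (iii) is standard smoothing with restarts [24, 25]. Part (ii) reproduces the method in (i) from means alone, using Richardson extrapolation weights; see [27] for other uses of these weights.

**Proposition 4.2.** *Let $A_j=0$ and $x_0=0$, and let (1.4) have a multiplier with $\|\mathbf a\|\le\sigma$.*

1. *(i) Evaluating each resolvent $N$ times, at points that may depend on $j$, achieves error at most $\sigma/N$.*
2. *(ii) If every $M_j$ has an affine graph, then $N$ values of (1.1) achieve error at most $\sigma/N$.*
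3. *(iii) If $\Upsilon_j(x,y)=\varphi_j(y)-\varphi_j(x)$ with $\varphi_j:\mathscr C\to\mathbb R$ convex and lower semicontinuous, then $N$ values of (1.1) achieve error at most $48\sigma/N$.*

*Proof.* (i) Start from $\mathbf v_0=\mathbf g_0=0$. One evaluation of each $T_{1/n,j}$ solves

$$g_{n,j}\in M_jv_{n,j},\qquad n\mathbf v_n+\mathbf g_n=(n-1)\bar v_{n-1}+\mathbf g_{n-1}-\bar g_{n-1}.\tag{4.1}$$

Put $\mathbf d_n=\mathbf g_n-\mathbf a-(\bar g_n-\bar a)$. Since $\bar a=-x^*$,

$$n(\mathbf v_n-x^*)+(\mathbf g_n-\mathbf a)=(n-1)(\bar v_{n-1}-x^*)+\mathbf d_{n-1}.$$

The two terms on the left have nonnegative inner product, and the two on the right are orthogonal. Hence $n^2\|\bar v_n-x^*\|^2+\|\mathbf d_n\|^2$ is nonincreasing. It follows that $N\|\bar v_N-x^*\|\le\|\mathbf d_0\|\le\sigma$.

(ii) For $1\le i\le n$, put

$$\gamma_{n,i}=\frac{(-1)^{n-i}\,i^n}{i!\,(n-i)!}.$$

The $n$-th difference of $t^n$ equals $n!$, so $\sum_i\gamma_{n,i}=1$. Also $(1-n/i)\gamma_{n,i}=\gamma_{n-1,i}$ for $i<n$. For queries $(y_i,1/i)$, put $s_{i,j}=i(y_i-T_{1/i,j}y_i)$ and

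$$\mathbf v_n=\sum_{i\le n}\gamma_{n,i}\Big(y_i-\frac{\mathbf s_i}i\Big),\qquad\mathbf g_n=\sum_{i\le n}\gamma_{n,i}\mathbf s_i .$$

Because the graphs are affine, $g_{n,j}\in M_jv_{n,j}$. Moreover,

$$n\mathbf v_n+\mathbf g_n=n\sum_{i\le n}\gamma_{n,i}y_i+\mathbf g_{n-1}.$$

The means $\bar v_n$ and $\bar g_n$ are computable from the first $n$ values of (1.1). Since $\gamma_{n,n}\ne0$, we can choose $y_n$ so that $n\sum_{i\le n}\gamma_{n,i}y_i=(n-1)\bar v_{n-1}-\bar g_{n-1}$. Then (4.1) holds, and the estimate in (i) applies.

(iii) The mapping $x\mapsto x+(x-\omega_r(x))/r$ is $(1+1/r)$-Lipschitz. It is the gradient of a $1$-strongly convex function, namely $\frac12\|x\|^2$ plus the mean of the Moreau envelopes. Let $z_r$ be its minimizer and $(z_r,r,\mathbf g)$ the corresponding $0$-step. Then $\bar g=-z_r$, and monotonicity gives

$$\|z_r-x^*\|^2\le r\langle\mathbf a-\mathbf g,\mathbf g\rangle\le r\sigma^2/4 .$$

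For a convex function with $\ell$-Lipschitz gradient and minimizer $z$, $t$ accelerated gradient steps from $y$ leave an objective error of at most $2\ell\|y-z\|^2/(t+1)^2$ [26]. So, for $r=4^{-l}$ with $l\ge1$, performing $12\cdot2^l$ steps divides the distance to $z_r$ by at least $5$.

Start from $y_0=0$ and perform these stages for $l=1,2,\dots$, obtaining points $y_l$. We have $\|y_0-x^*\|\le\sigma$. If $\|y_{l-1}-x^*\|\le2^{1-l}\sigma$, then $\|y_{l-1}-z_r\|\le5\cdot2^{-l-1}\sigma$, and therefore $\|y_l-x^*\|\le2^{-l}\sigma$. The first $l$ stages use fewer than $24\cdot2^l$ queries. Take the largest $l$ with $24\cdot2^l\le N$, or $l=0$ if $N<24$. □

The weights in (ii) grow exponentially, so that statement concerns exact arithmetic.

**Example 4.3.** The systems in the proof of Theorem 3.1 can be solved exactly with two evaluations of a single resolvent. By (2.2), the zeroth block of $T_{1,1}(0)$ is $Lh_1/(1+L)$, which reveals $h_1$. Then $T_{1,1}(-Lh_1,0,\dots,0)=x^*$. Their difficulty therefore comes entirely from the averaging.

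**Remark 4.4.** Theorems 3.1 and 3.3 place the optimal dimension-free error between $\sigma/(100\sqrt N)$ and $\sigma/\sqrt{N+1}$. We have not determined the sharp constant. In Theorem 3.2, some growth of $k$ is necessary, since a broadcast algorithm can simulate (4.1) and obtain error $O(k\sigma/N)$. The exact dependence on $k$, and the rate for randomized broadcast algorithms, are not settled here.
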